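# Tight Lipschitz Bounds for Graph Neural Networks Beyond Undirected Graphs and Non-negative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lipschitz bounds for graph neural networks (GNNs) whose evaluation cost does not grow with the number $K$ of nodes. Juvină et al. (2024) obtained an optimal bound of this kind for undirected graphs and non-negative weights. We remove both restrictions. For non-negative networks of depth $m$ on an arbitrary directed graph, we construct a bound that is within a factor $(1+\epsilon)(m+1)^{1/3}$ of the optimal constant and is exact in the undirected case. It uses a precomputed summary of the graph whose size is independent of $K$ and of the layer widths. This factor is asymptotically optimal up to a multiple of two: at large depth, reaching $\frac12(m+1)^{1/3}$ requires $K^{1-\delta}$ bits, for any fixed $\delta>0$. The main tool is an entropy inequality for sums of Kronecker products of non-negative matrices. For weights of arbitrary signs, we identify the best constant that depends on the graph only through its spectral norm, and we show that a directed path with $O(m/\epsilon)$ nodes determines it up to a factor $1+\epsilon$.

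## 1 Introduction

Many of the graphs on which GNNs are deployed, such as citation, road and transaction networks, are directed. Even on an undirected graph, averaging over neighbors usually gives a non-symmetric operator. When the node features can be perturbed, a Lipschitz constant of the network limits the resulting change in the output. To serve as a training constraint, this constant should be accurate, and it should be possible to recompute it after each weight update without revisiting the graph.

Theorem 3.1 of Juvină et al. (2024) meets both requirements when the aggregation matrix is symmetric and non-negative and the weights are non-negative. The graph then enters only through its largest eigenvalue. The authors list the symmetry and the sign of the weights among the limitations of their result. Their proof diagonalizes the graph in an orthonormal basis, so it does not extend to general directed graphs. Replacing the eigenvalue by the spectral norm gives a valid bound, but one that can be arbitrarily loose.

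In this work, we extend the theorem to all directed graphs, with a guarantee that holds for each graph and each choice of non-negative weights (Theorem 3.1). We prove that the loss, a cube root of the depth, cannot be avoided (Theorem 3.2). We then allow weights of arbitrary signs and determine the optimal worst-case constant (Theorem 3.3).

Section 2 reviews earlier work and Section 3 states the results. Sections 4 and 5 contain conclusions and limitations. All proofs are in the appendices.

## 2 Related Work

### 2.1 Lipschitz constants of feed-forward networks

Scaman & Virmaux (2018) show that computing the Lipschitz constant is NP-hard, and they bound it by a maximum over activation slopes. Fazlyab et al. (2019) give a semidefinite relaxation. Combettes & Pesquet (2020) prove that, for non-negative weights, the norm of the product of the weight matrices is a Lipschitz constant. Applied directly to a GNN, these methods involve matrices whose dimensions are proportional to $K$.

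### 2.2 Lipschitz constants of GNNs

Arghal et al. (2022) constrain the frequency responses of graph filters. Abbahaddou et al. (2024) combine walk counts with products of weight norms, and Schmidt & Mateos (2026) multiply layerwise spectral bounds. These estimates treat the weights of each layer separately. The closest result to ours is the non-separable bound of Juvină et al. (2024). We know of no earlier bound of graph-independent size that has a tightness guarantee on every directed graph.

### 2.3 Origin of the techniques

Proving weighted inequalities by entropy is a standard method (Friedgut, 2004), and conditioning is used by Brandão & Harrow (2016) to construct product states. Our lower bound follows the idea of separated families of matrix tuples, developed for unitary matrices by Junge & Pisier (1995) and Pisier (2014). Non-negative tuples need a different construction, because a sum of $m$ Kronecker products of permutation matrices always has norm $m$. We also use the Ihara–Bass recurrence (Bass, 1992). Theorem 3.3 adapts the dilation and transference method for positive contractions (Akcoglu, 1975; Coifman et al., 1978) to node-dependent activation slopes.

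## 3 Proposed Approach

### 3.1 Background and preliminaries

Inequalities between matrices are entrywise, and $\|\cdot\|$ denotes the Euclidean or spectral norm. The graph is described by a matrix $M\in[0,+\infty[^{K\times K}$, which need not be symmetric. The network $T\colon \boldsymbol y^{(0)}\mapsto \boldsymbol y^{(m)}$ is given by

$$\boldsymbol y^{(i)}=\boldsymbol R_i(\boldsymbol W^{(i)}\boldsymbol y^{(i-1)}+\boldsymbol b^{(i)}),\qquad \boldsymbol W^{(i)}=\mathrm{Id}_K\otimes w_0^{(i)}+M\otimes w_1^{(i)},\tag{1}$$

where $w_0^{(i)},w_1^{(i)}\in\mathbb R^{N_i\times N_{i-1}}$ and $\boldsymbol b^{(i)}\in\mathbb R^{KN_i}$. Each activation $\boldsymbol R_i$ is 1-Lipschitz, and it acts componentwise if $i<m$. We write $w$ for the collection of weights. Define the matrices $\widetilde w_k$ and the function $\varphi$ by

$$(w_0^{(m)}+\mu w_1^{(m)})\cdots(w_0^{(1)}+\mu w_1^{(1)})=\sum_{k=0}^m\mu^k\widetilde w_k,\qquad \varphi(\mu)=\Big\|\sum_{k=0}^m\mu^k\widetilde w_k\Big\|,$$

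and set

$$L(M,w)=\|\boldsymbol W^{(m)}\cdots\boldsymbol W^{(1)}\|=\Big\|\sum_{k=0}^mM^k\otimes\widetilde w_k\Big\|.$$

For symmetric $M$ and $w\ge0$, Juvină et al. (2024) prove that $\varphi(\|M\|)$ is a Lipschitz constant of $T$, and that it is optimal for ReLU networks without bias.

### 3.2 Robustness quantification on directed graphs

For any matrix $B$, write $B^{[0]}=B$, $B^{[1]}=BB^\top$ and $B^{[2]}=B^\top B$. Fix $\epsilon>0$ and let $Q=\lceil2(m+1)(1+1/\epsilon)\rceil$.

**Summarizing the graph.** For $0\le k\le m$, let $\nu_k=\|M^k\|$ and $A_k=M^k/\nu_k$, with $A_k=0$ if $\nu_k=0$. For each $s\in\{0,1,2\}$ and $t\in\{0,\dots,Q\}^{m+1}$, choose non-negative unit vectors $x_t,y_t$ forming a leading singular pair of $\sum_kt_kA_k^{[s]}$. Let $\mathcal T_s$ be the set of the vectors

$$\big(x_t^\top A_k^{[s]}y_t\big)_{0\le k\le m},$$

with each coordinate rounded down to a multiple of $1/Q$. The summary consists of $\nu_0,\dots,\nu_m$ and the tables $\mathcal T_0,\mathcal T_1,\mathcal T_2$. Each table has at most $(Q+1)^{m+1}$ entries. The summary is computed once and does not depend on the weights or the widths.

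**Evaluating the bound.** Given $w\ge0$, set $C_k=\nu_k\widetilde w_k$ and

$$\widehat\sigma_s=\max_{a\in\mathcal T_s}\Big\|\sum_{k=0}^ma_kC_k^{[s]}\Big\|,\qquad 
\vartheta=\min\Big\{\Big\|\sum_{k=0}^mC_k\Big\|,\ (1+\epsilon)\Big((m+1)\,\widehat\sigma_0\sqrt{\widehat\sigma_1\widehat\sigma_2}\Big)^{1/3}\Big\}.\tag{2}$$

All matrices in (2) have at most $\max(N_0,N_m)$ rows and columns. Our main result is proved in Appendix A.

**Theorem 3.1.** *Let $M\ge0$ be arbitrary and let $w\ge0$.*

(i) *The number $L(M,w)$ is a Lipschitz constant of $T$. With ReLU activations at all layers, it is the smallest one, whatever the biases.*

(ii) *The number $\vartheta$ is a Lipschitz constant of $T$, and*
$$L(M,w)\le\vartheta\le\min\big\{\varphi(\|M\|),\ (1+\epsilon)(m+1)^{1/3}L(M,w)\big\}.$$

(iii) *If the spectral radius of $M$ equals $\|M\|$, in particular if $M$ is symmetric, then $\vartheta=L(M,w)=\varphi(\|M\|)$.*

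The first assertion in (i) is due to Combettes & Pesquet (2020). Parts (i) and (iii) contain the theorem of Juvină et al. (2024). The principal new statement is the factor $(m+1)^{1/3}$ in (ii). By comparison, $\varphi(\|M\|)$ has no finite guarantee, and $\|\sum_kC_k\|$ alone can be too large by a factor $m/2$ (Appendix B.3).

### 3.3 Optimality of the factor

Fix $m$ and $K$. A *certificate with factor $\alpha$ and $b$ bits* consists of a map $M\mapsto\mathsf S(M)\in\{0,1\}^b$ and a function $\mathsf B$ such that

$$L(M,w)\le\mathsf B(\mathsf S(M),w)\le\alpha L(M,w)$$

for all $M\in\{0,1\}^{K\times K}$ and all $w\ge0$ of depth $m$. No computational restriction is placed on $\mathsf S$ or $\mathsf B$.

For such matrices, $\nu_k\in\{0\}\cup[1,K^m]$. Rounding each nonzero $\nu_k$ up to a power of $1+\epsilon$ in the definition of $C_k$ multiplies $\vartheta$ by a number in $[1,1+\epsilon]$. Theorem 3.1 therefore gives a certificate with factor $(1+\epsilon)^2(m+1)^{1/3}$ and $O_{m,\epsilon}(\log\log K)$ bits. The next result, proved in Appendix B, shows that halving this factor requires almost linear space.

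**Theorem 3.2.** *For every $\delta\in\,]0,1[$, there is $m_0$ with the following property. For every $m\ge m_0$ and all sufficiently large $K$, a certificate with factor $\frac12(m+1)^{1/3}$ needs at least $K^{1-\delta}$ bits. This holds even if the graphs are acyclic and the widths are at most $K^\delta$.*

### 3.4 Weights of arbitrary signs

Now let the weights be arbitrary, and assume that the hidden activations are nondecreasing. Define

$$\Theta(M)=\max_{\Lambda_1,\dots,\Lambda_{m-1}}\|\boldsymbol W^{(m)}\Lambda_{m-1}\boldsymbol W^{(m-1)}\cdots\Lambda_1\boldsymbol W^{(1)}\|,\tag{3}$$

where the $\Lambda_i$ are diagonal with entries in $[0,1]$. This is the slope bound of Scaman & Virmaux (2018). It is a Lipschitz constant of $T$, and for ReLU it is the smallest constant valid for all biases in (1) (Appendix C.1).

Let $P_n$ be the adjacency matrix of the directed path on $n$ nodes, whose nonzero entries are $(P_n)_{t,t+1}=1$.

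**Theorem 3.3.** *Let $M\ge0$, let $\lambda=\|M\|$, and let the weights be arbitrary.*

(i) *For every $n>m$,*
$$\Theta(M)\le\sqrt{\frac n{n-m}}\;\Theta(\lambda P_n).$$
*Consequently, $\Phi(\lambda)=\lim_{n\to\infty}\Theta(\lambda P_n)$ exists and is the supremum of $\Theta$ over non-negative matrices of norm $\lambda$ and any size. If $w\ge0$, then $\Phi(\lambda)=\varphi(\lambda)$.*

(ii) *If all $w_0^{(i)}$ vanish, then $\Theta(M)=\|M^m\|\,\Theta([1])$, where $[1]$ is the $1\times1$ identity matrix.*

Thus any upper bound on (3) for one short path certifies the network on every graph of the same norm. Non-monotone activations are covered by allowing slopes in $[-1,1]$, since the proof does not depend on which of the two ranges is used.

### 3.5 GraphSAGE and GCN

GraphSAGE with mean aggregation uses $M=D^{-1}A$, where $A$ is the adjacency matrix and $D$ the degree matrix. Juvină et al. (2024) work with a symmetrized variant, for which the constant is $\varphi(1)$. That constant is not valid for mean aggregation: on a star, $\|D^{-1}A\|=\sqrt{K-1}$. Theorem 3.1 applies directly, and for three layers its factor is below $1.59(1+\epsilon)$.

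A Graph Convolutional Network (GCN) corresponds to $w_0^{(i)}=0$. Theorem 3.3(ii) reduces its constant exactly to that of a one-node network, for every directed graph and all signs. When $M$ is symmetric with norm one and $w\ge0$, we recover the known value $\|w_1^{(m)}\cdots w_1^{(1)}\|$.

## 4 Conclusion

On an undirected graph, one eigenvalue determines the Lipschitz constant of every non-negative ReLU network. On directed graphs, we showed that a small summary determines it within a factor of order $m^{1/3}$, and that this order is optimal. For signed weights, long directed paths are asymptotically extremal among all graphs of a given norm.

## 5 Limitations and Future Work

(i) *Table size.* The tables grow as $(m/\epsilon)^{O(m)}$ for small $\epsilon$. Some superpolynomial growth in $m$ is necessary (Appendix B.3), but we have not optimized the construction, and we report no experiments.

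(ii) *Leading constant.* Theorems 3.1 and 3.2 leave a gap of two, and the latter concerns large depths.

(iii) *Signed weights.* Theorem 3.3(i) is optimal over directed graphs as a class, and it may be loose on a particular graph. It removes the dependence on $K$, but evaluating (3) exactly remains a combinatorial problem in the widths.

## A Properties of Non-negative Matrices

The spectral norm of a non-negative matrix is attained at non-negative singular vectors and is nondecreasing in each entry. We use both facts throughout.

### A.1 Preliminary results

Let $(A_k)$ and $(C_k)$ be two families of $n$ non-negative matrices, the matrices within each family having the same size. For $s\in\{0,1,2\}$, define

$$\sigma_s=\max_{x,y,x',y'}\ \sum_k\big(x^\top A_k^{[s]}y\big)\big(x'^\top C_k^{[s]}y'\big),\tag{4}$$

where the maximum is over non-negative unit vectors.

**Lemma A.1.** *Let $L=\|\sum_kA_k\otimes C_k\|$. Then $\sigma_0\le L$, $\sigma_1\le L^2$, $\sigma_2\le L^2$, and*
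$$L^3\le n\,\sigma_0\sqrt{\sigma_1\sigma_2}.$$

*Proof.* Let $Z=\sum_kA_k\otimes C_k$. Testing on product vectors gives $\sigma_s\le\|\sum_kA_k^{[s]}\otimes C_k^{[s]}\|$. The matrix in this norm is entrywise at most $Z^{[s]}$, which proves the first three inequalities.

For the last one, assume $L>0$. Choose non-negative unit vectors $X,Y$ with $ZY=LX$ and $Z^\top X=LY$. Consider random indices $(k,u,v,i,j)$ with law

$$\mathbb P(k,u,v,i,j)=L^{-1}X_{ui}\,A_k(u,v)\,C_k(i,j)\,Y_{vj}.$$

The pairs $(u,i)$ and $(v,j)$ have laws $X_{ui}^2$ and $Y_{vj}^2$. Let $H$ denote entropy and $I$ mutual information, with juxtaposed indices standing for tuples. Let $h$ denote entropy conditioned additionally on $k$. Put

$$\omega_A=\mathbb E\log A_k(u,v),\qquad\omega_C=\mathbb E\log C_k(i,j),\qquad\omega=\omega_A+\omega_C.$$

Taking the expected logarithm of the law gives

$$\log L=H(k)+h(uvij)-\tfrac12H(ui)-\tfrac12H(vj)+\omega.\tag{5}$$

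We bound each $\sigma_s$ from below using Gibbs' inequality: for a function $f\ge0$ on a finite set and a random element $\zeta$ of that set,

$$\log\sum_zf(z)\ge H(\zeta)+\mathbb E\log f(\zeta).\tag{6}$$

*Bound on $\sigma_0$.* In (4), take for $x,y,x',y'$ the entrywise square roots of the laws of $u,v,i,j$. Apply (6) to the sum over $k$. Then, for each $k$, apply it to the two bilinear forms, using the laws of $(u,v)$ and of $(i,j)$ given $k$. This yields

$$\log\sigma_0\ge H(k)+h(uv)+h(ij)-\tfrac12\big[H(u)+H(v)+H(i)+H(j)\big]+\omega.\tag{7}$$

*Bound on $\sigma_1$.* Let $x^i$ be the square root of the law of $u$ given $i$, and let $z^u$ be the square root of the law of $i$ given $u$. For each value of $(u,i)$ of positive probability,

$$\sigma_1\ge\sum_l\|A_l^\top x^i\|^2\,\|C_l^\top z^u\|^2.$$

Apply (6) with the law of $k$ given $(u,i)$, and average:

$$\tfrac12\log\sigma_1\ge\tfrac12H(k|ui)+\mathbb E\log\|A_k^\top x^i\|+\mathbb E\log\|C_k^\top z^u\|.$$

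Let $y^{k,i}$ be the square root of the law of $v$ given $(k,i)$. Then $\|A_k^\top x^i\|\ge(x^i)^\top A_ky^{k,i}$. Applying (6) with the law of $(u,v)$ given $(k,i)$, and averaging, gives

$$\mathbb E\log\|A_k^\top x^i\|\ge h(uv|i)-\tfrac12h(v|i)-\tfrac12H(u|i)+\omega_A.$$

The same argument applies to $C_k^\top z^u$, with conditioning on $(k,u)$. Hence

$$\tfrac12\log\sigma_1\ge\tfrac12H(k|ui)+h(uv|i)+h(ij|u)-\tfrac12\big[h(v|i)+h(j|u)+H(u|i)+H(i|u)\big]+\omega.\tag{8}$$

*Bound on $\sigma_2$.* Transposing all matrices exchanges $u$ with $v$ and $i$ with $j$. Therefore

$$\tfrac12\log\sigma_2\ge\tfrac12H(k|vj)+h(uv|j)+h(ij|v)-\tfrac12\big[h(u|j)+h(i|v)+H(v|j)+H(j|v)\big]+\omega.\tag{9}$$

*Combining the bounds.* We have

$$H(u)+H(i)+H(u|i)+H(i|u)=2H(ui),\qquad H(k|ui)=H(k)+h(ui)-H(ui),$$

and likewise for $(v,j)$. Add (7), (8), (9) and $H(k)$, then subtract three times (5). On the right, $\omega$ and all terms written with $H$ cancel, leaving

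$$\begin{aligned}
H(k)+\log\frac{\sigma_0\sqrt{\sigma_1\sigma_2}}{L^3}\ \ge\ &\big[h(uvi)+h(vij)-h(vi)-h(uvij)\big]\\
&+\big[h(uvj)+h(uij)-h(uj)-h(uvij)\big]\\
&+\big[h(uv)+h(ij)-h(uvij)\big]\\
&-\tfrac12\big[h(u)+h(i)-h(ui)\big]-\tfrac12\big[h(v)+h(j)-h(vj)\big].
\end{aligned}$$

The right-hand side equals

$$I(u;j|kvi)+I(v;i|kuj)+I(uv;ij|k)-\tfrac12I(u;i|k)-\tfrac12I(v;j|k).$$

This is non-negative, because $I(uv;ij|k)$ is at least each of $I(u;i|k)$ and $I(v;j|k)$. Since $H(k)\le\log n$, the lemma follows. $\square$

**Lemma A.2.** *For the matrices $A_k,C_k$ of Section 3.2 and every $s\in\{0,1,2\}$, we have $\widehat\sigma_s\le\sigma_s\le(1+\epsilon)\widehat\sigma_s$.*

*Proof.* The table entries come from admissible vectors in (4) and are rounded down, so $\widehat\sigma_s\le\sigma_s$.

For the other inequality, assume $\sigma_s>0$ and let $x,y,x',y'$ attain (4). Put

$$a_k=x^\top A_k^{[s]}y,\qquad c_k=x'^\top C_k^{[s]}y',\qquad c_*=\max_kc_k.$$

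Whenever $C_k\ne0$, we have $\|A_k^{[s]}\|=1$. Hence $c_*\le\sigma_s$.

Take $t_k=\lfloor Qc_k/c_*\rfloor$ and $a'_k=x_t^\top A_k^{[s]}y_t$. The choice of $x_t,y_t$ gives $\langle a',t\rangle\ge\langle a,t\rangle$. Set $\eta=(m+1)c_*/Q$. Since $0\le a_k\le1$,

$$\widehat\sigma_s\ge\langle a',c\rangle-\eta\ge\frac{c_*}Q\langle a',t\rangle-\eta\ge\frac{c_*}Q\langle a,t\rangle-\eta\ge\langle a,c\rangle-2\eta.$$

Finally, $\langle a,c\rangle=\sigma_s$ and $2\eta\le\sigma_s\,\epsilon/(1+\epsilon)$. $\square$

### A.2 Proof of Theorem 3.1

(i) Let $Z_i=\boldsymbol W^{(i)}\cdots\boldsymbol W^{(1)}\ge0$, and let $z_i(x)$ be the argument of $\boldsymbol R_i$ at input $x$. By induction,

$$|z_i(x)-z_i(x')|\le Z_i|x-x'|$$

componentwise. As $\boldsymbol R_m$ is 1-Lipschitz, $\|Z_m\|=L(M,w)$ is a Lipschitz constant.

Suppose that all activations are ReLU. Since $\mathrm{ReLU}(z)\ge z$, there are constant vectors $\beta_i$ with $z_i(x)\ge Z_ix+\beta_i$. Hence there is $\xi$ such that, whenever $x\ge\xi\mathbf 1$, every component of $z_i(x)$ associated with a nonzero row of $Z_i$ is positive, for all $i$.

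For two such inputs $x,x'$, induction shows that the outputs of layer $i$ differ by $Z_i(x-x')$. Indeed, ReLU acts as the identity on the components associated with nonzero rows, and the other components are equal for the two inputs. Every vector is a difference of two such inputs, so no constant smaller than $\|Z_m\|$ is valid.

(ii) View $\sum_kA_k\otimes C_k$ as a block matrix indexed by features. Its $(i,j)$ block is $\sum_kC_k(i,j)A_k$, whose norm is at most $\sum_kC_k(i,j)$. The norm of a block matrix is at most the norm of the matrix of its block norms. Using also $\nu_k\le\|M\|^k$, we obtain

$$L(M,w)\le\Big\|\sum_kC_k\Big\|\le\varphi(\|M\|).$$

By Lemmas A.1 and A.2 with $n=m+1$, the second term of the minimum in (2) lies between $L(M,w)$ and $(1+\epsilon)(m+1)^{1/3}L(M,w)$. This proves (ii).

(iii) By the Perron–Frobenius theorem, $Me=\|M\|e$ for some unit vector $e$. Testing $Z_m$ on vectors $e\otimes y$ gives $L(M,w)\ge\varphi(\|M\|)$. The claim follows from (ii). $\square$

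## B Lower Bound for Directed Graphs

### B.1 Preliminary results

**Lemma B.1.** *Consider a finite simple graph with degrees at most $\Delta$. Suppose that it has at most $\kappa^\ell$ non-backtracking walks of length $\ell$, for some $\ell\ge1$ and $\kappa\ge1$. Then its adjacency matrix $A$ satisfies $\|A\|\le\kappa+\Delta/\kappa$.*

*Proof.* Let $D$ be the degree matrix, and let $B_j$ count the non-backtracking walks of length $j$ between pairs of vertices. Then

$$B_0=\mathrm{Id},\quad B_1=A,\quad B_2=A^2-D,\quad B_{j+1}=AB_j-(D-\mathrm{Id})B_{j-1}\quad(j\ge2).$$

The total number of such walks is submultiplicative in the length. Thus $\sum_jz^jB_j$ converges for $0\le z<1/\kappa$, and

$$\big(\mathrm{Id}-zA+z^2(D-\mathrm{Id})\big)\sum_jz^jB_j=(1-z^2)\,\mathrm{Id}.$$

The symmetric matrix in parentheses is therefore invertible on this interval. It equals $\mathrm{Id}$ at $z=0$, so it is positive definite throughout. Hence $\|A\|=\lambda_{\max}(A)\le1/z+z\Delta$ for $0<z<1/\kappa$. Let $z\to1/\kappa$. $\square$

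An *$N$-tuple* will mean a family $F=(F_1,\dots,F_m)$ of $N\times N$ matrices with entries in $\{0,1\}$, each having at most one nonzero entry in every row and column.

**Lemma B.2.** *Fix an integer $d\ge1$. For all sufficiently large $m$, and then all sufficiently large $g$, there exist $N\le m^g$ and $N$-tuples $F^1,\dots,F^t$, with $t=m^{dg}$, such that*

$$\Big\|\sum_kF_k^a\otimes F_k^a\Big\|\ge1.24\,m^{2/3},\qquad\Big\|\sum_kF_k^a\otimes F_k^b\Big\|\le2.4\,m^{1/3}\quad(a\ne b).$$

*Proof.* Erdős & Sachs (1963) proved that, for $m,g\ge3$, there is an $m$-regular graph of girth at least $g$ with at most $4\sum_{j=1}^{g-2}(m-1)^j\le m^g$ vertices. Its bipartite double cover $G$ has girth at least $g$ and two sides $U,V$ of size $N\le m^g$. Partition the edges of $G$ into $m$ perfect matchings, which we call colors. A subgraph $F$ of $G$ defines an $N$-tuple, where $F_k$ is the $U\times V$ adjacency matrix of its edges of color $k$.

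Set

$$q=1.25\,m^{-1/3},\quad\Delta=1.28\,m^{2/3},\quad\kappa=1.6\,m^{1/3},\quad r=\Big\lceil\frac{(2d+3)\log m}{\log1.01}\Big\rceil.$$

For large $m$, we have $mq^2+4r\le\kappa/1.01$. Keep each edge of $G$ independently with probability $q$, obtaining $\overline F$. Delete all edges incident to a vertex whose degree in $\overline F$ exceeds $\Delta$, obtaining $F$.

*One sample.* Given that an edge is kept, each of its endpoints has degree $1+\mathrm{Bin}(m-1,q)$. By Chebyshev's inequality, this exceeds $\Delta$ with probability $O(m^{-2/3})$. For large $m$, the number of edges therefore satisfies $\mathbb E|F|\ge1.249\,Nm^{2/3}$. Since $|F|\le1.28\,Nm^{2/3}$ always holds,

$$\mathbb P\big(|F|\ge1.24\,Nm^{2/3}\big)\ge1/5.\tag{10}$$

The submatrix of $\sum_kF_k\otimes F_k$ with rows $(u,u)$ and columns $(v,v)$ is $\sum_kF_k$, whose norm is at least $|F|/N$. The event in (10) thus implies the first required inequality.

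*Two independent samples.* The matrix $\sum_kF_k\otimes F'_k$ is the biadjacency matrix of a simple bipartite graph on $U^2\sqcup V^2$, with degrees at most $\Delta$. A non-backtracking walk in this graph projects to two non-backtracking walks $\gamma,\gamma'$ in $G$ with the same color sequence. Such a pair lies in $\overline F,\overline F'$ with probability $q^{e(\gamma)+e(\gamma')}$, where $e$ counts distinct edges. Call this number the weight of the pair.

A non-backtracking walk in $G$ needs at least $g$ steps to return to a vertex. If its length is less than $rg$, it has visited its endpoint at most $r$ times, and has used at most $2r$ edges incident to that endpoint. When a pair of such walks is extended by one color, at most $4r$ choices reuse an edge in either walk. These choices multiply the weight by at most $1$, and every other choice multiplies it by $q^2$.

There are $2N^2$ starting vertices. The expected number of non-backtracking walks of length $rg$ in the product graph is therefore at most

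$$2N^2(mq^2+4r)^{rg}\le2m^{-(2d+1)g}\kappa^{rg}.$$

By Markov's inequality and Lemma B.1, except with probability at most $2m^{-(2d+1)g}$,

$$\Big\|\sum_kF_k\otimes F'_k\Big\|\le\kappa+\Delta/\kappa=2.4\,m^{1/3}.$$

*Selection.* Draw $10t$ independent samples. The probability that some pair violates the last inequality is at most $100m^{-g}$. By (10) and Chebyshev's inequality, at least $t$ samples satisfy the first required inequality, with probability tending to one as $g\to\infty$. The desired family thus exists for large $g$. $\square$

**Lemma B.3.** *Let $m\ge2$. To each $N$-tuple $F$ one can associate an unweighted acyclic digraph $M_F$ with at most $m^{2m+2}N$ nodes, and non-negative weights $w_F$ of depth $m$, with widths at most $mN$ and $\widetilde w_0=0$, such that for all $N$-tuples $F,F'$,*

$$0\le L(M_F,w_{F'})-\Big\|\sum_kF_k\otimes F'_k\Big\|\le1.$$

*Proof.* Put $\tau=m^2$.

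*The weights.* Any non-negative $N\times N$ matrices $\widetilde w_0,\dots,\widetilde w_m$ can be realized with widths at most $mN$. For $i<m$, choose $w_0^{(i)}+\mu w_1^{(i)}$ to be the map

$$(x_0,\dots,x_{i-1})\mapsto(x_0,\dots,x_{i-1},\mu x_{i-1}),\qquad x_j\in\mathbb R^N.$$

Then take $w_0^{(m)}=[\widetilde w_0\ \cdots\ \widetilde w_{m-1}]$ and $w_1^{(m)}=[0\ \cdots\ 0\ \widetilde w_m]$. We define $w_{F'}$ by $\widetilde w_0=0$ and $\widetilde w_k=\tau^{-k(m-k)}F'_k$.

*A weighted graph.* Start with two disjoint sets $U,V$ of $N$ nodes. For each entry $F_k(u,v)=1$, add a directed path of $k$ arcs from $u\in U$ to $v\in V$, with new interior nodes. Give each of its arcs weight $\tau^{m-k}$. The resulting matrix $M$ describes an acyclic graph with at most $m^2N$ nodes.

A walk of $k\ge1$ arcs is either a whole path of length $k$ or a part of a longer path. Hence

$$M^k=\tau^{k(m-k)}(\widehat F_k+E_k),$$

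where $\widehat F_k$ is $F_k$ padded with zeros and $E_k\ge0$. Each part of a longer path contributes at most $1/\tau$ to $E_k$, and each node starts or ends at most $m$ such parts. The row and column sums of $E_k$ are thus at most $m/\tau$, so $\|E_k\|\le1/m$. Since

$$L(M,w_{F'})=\Big\|\sum_{k=1}^m(\widehat F_k+E_k)\otimes F'_k\Big\|$$

and $\|F'_k\|\le1$, the required inequalities hold for $M$.

*Removing the arc weights.* Replace each entry $a$ of $M$ by a $\tau^m\times\tau^m$ circulant $0/1$ matrix with $a$ ones per row. This defines an unweighted acyclic graph $M_F$ of the stated size. Up to reordering, the operation replaces each entry of $\sum_kM^k\otimes\widetilde w_k$ by a non-negative circulant block with that entry as its row sum, and hence as its norm. The overall norm cannot increase, by the block norm inequality. It cannot decrease either, as testing on vectors constant on each block shows. $\square$

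### B.2 Proof of Theorem 3.2

Choose an integer $d>1/\delta$. Take $m$ large enough for Lemma B.2 and for

$$\tfrac12(m+1)^{1/3}(2.4\,m^{1/3}+1)<1.24\,m^{2/3}.\tag{11}$$

For large $K$, let $g$ be the largest integer with $m^{2m+2}m^{(d+1)g}\le K$. Then $m^g$ is within a factor depending only on $m$ and $d$ of $K^{1/(d+1)}$. For all large $K$, the family of Lemma B.2 therefore satisfies $t\ge K^{1-\delta}$ and $mN\le K^\delta$.

For each $\mathcal I\subset\{1,\dots,t\}$, let $M_{\mathcal I}$ be the disjoint union of the graphs $M_{F^a}$ with $a\in\mathcal I$, padded with isolated nodes to reach size $K$. The value of $L$ on a disjoint union is the maximum of its values on the parts. Isolated nodes contribute zero, because $\widetilde w_0=0$. Lemmas B.2 and B.3 give

$$L(M_{\mathcal I},w_{F^a})\ \begin{cases}\ge1.24\,m^{2/3}&\text{if }a\in\mathcal I,\\ \le2.4\,m^{1/3}+1&\text{if }a\notin\mathcal I.\end{cases}$$

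By (11), a certificate with the stated factor satisfies $\mathsf B(\mathsf S(M_{\mathcal I}),w_{F^a})\ge1.24\,m^{2/3}$ exactly when $a\in\mathcal I$. Thus $\mathsf S(M_{\mathcal I})$ determines $\mathcal I$. There are $2^t$ subsets, so $b\ge t\ge K^{1-\delta}$. $\square$

### B.3 Remarks on the use of Theorem 3.1

(i) *The simpler bounds are insufficient.* Take $m=2$, a graph consisting of one arc, and scalar weights $w_0^{(i)}=0$, $w_1^{(i)}=1$. Then $L=0$, whereas $\varphi(\|M\|)=1$.

Next, take the weighted graph of Lemma B.3 with $N=m$ and $F_k=e_ke_k^\top$, where $e_k$ is the $k$-th coordinate vector. Use the scalar coefficients $\widetilde w_0=0$ and $\widetilde w_k=\tau^{-k(m-k)}$. Then $L\le2$, whereas $\|\sum_kC_k\|\ge m$.

(ii) *The summary cannot have size polynomial in the depth.* Let $\alpha\ge1$ and $q=1/(8\alpha)$, and suppose that $mq^2\ge12$. Draw $t=\lfloor e^{mq^2/8}\rfloor$ subsets of $\{1,\dots,m\}$, including each element independently with probability $q$. By Chernoff's bounds, all subsets have size at least $mq/2$ and all pairwise intersections have size at most $2mq^2$, except with probability at most

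$$te^{-mq/8}+t^2e^{-mq^2/3}<1.$$

View their indicator vectors as $N$-tuples with $N=1$. Since $\alpha(2mq^2+1)<mq/2$, the argument of Appendix B.2 shows that factor $\alpha$ needs $t$ bits when $K=m^{2m+2}t$. For $\alpha=O(m^{1/3})$, this is $\exp(\Omega(m^{1/3}))$ bits, although $\log K=O(m\log m)$.

## C Weights of Arbitrary Signs

### C.1 Preliminary results

Write $J$ for the product in (3). For two inputs, the difference of the last pre-activations is $J$ times the difference of the inputs, with the secant slopes of the activations in the $\Lambda_i$. Hence $\Theta(M)$ is a Lipschitz constant.

By convexity in each slope, the maximum in (3) is attained with slopes in $\{0,1\}$. For ReLU, choose the biases layer by layer so that, at input zero, each hidden pre-activation equals $1$ or $-1$ according to the desired slope, and each last pre-activation equals $1$. The Jacobian at zero is then $J$. This proves the optimality stated after (3).

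Let $\Lambda_{i,v}$ be the block of $\Lambda_i$ at node $v$. For $E\subset\{1,\dots,m\}$, put $e_i=\mathbf 1_{i\in E}$ and $c_i=|\{j\in E:j>i\}|$. Define

$$\Psi(v_0,\dots,v_k)=\sum_{|E|=k}w_{e_m}^{(m)}\Lambda_{m-1,v_{c_{m-1}}}w_{e_{m-1}}^{(m-1)}\cdots\Lambda_{1,v_{c_1}}w_{e_1}^{(1)}.$$

Expanding $J$ according to the set $E$ of layers in which $M$ is used gives

$$\langle y,Jx\rangle=\sum_{k=0}^m\ \sum_{v_0,\dots,v_k}M_{v_0v_1}\cdots M_{v_{k-1}v_k}\,\big\langle y_{v_0},\Psi(v_0,\dots,v_k)x_{v_k}\big\rangle.\tag{12}$$

### C.2 Proof of Theorem 3.3

(i) If $\lambda=0$, the nodes are decoupled and the claim is immediate. Otherwise, absorb $\lambda$ into the $w_1^{(i)}$, so that $\|M\|=1$. By continuity of $\Theta$, we may assume that all entries of $M$ are positive. There are then positive vectors $\alpha,\beta$ with $M\beta=\alpha$ and $M^\top\alpha=\beta$. Set

$$p(v,u)=M_{vu}\beta_u/\alpha_v,\qquad p'(v,u)=M_{vu}\alpha_v/\beta_u.$$

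These satisfy $\sum_up(v,u)=1$, $\sum_vp'(v,u)=1$, and $\sqrt{p(v,u)p'(v,u)}=M_{vu}$.

For a sequence of nodes $\gamma=(\gamma_1,\dots,\gamma_n)$ and $1\le t\le n$, define

$$\mu_t(\gamma)=\prod_{s=1}^{t-1}p'(\gamma_s,\gamma_{s+1})\prod_{s=t}^{n-1}p(\gamma_s,\gamma_{s+1}).$$

Let $t+k\le n$. Summing out the coordinates from both ends gives

$$\sum_{\gamma:\ (\gamma_t,\dots,\gamma_{t+k})=(v_0,\dots,v_k)}\sqrt{\mu_t(\gamma)\mu_{t+k}(\gamma)}=M_{v_0v_1}\cdots M_{v_{k-1}v_k},\tag{13}$$

where the empty product is $1$.

Fix the slopes, and fix unit vectors $x,y$. For each $\gamma$, define signals on the path by

$$x_t^\gamma=\sqrt{\mu_t(\gamma)}\,x_{\gamma_t},\qquad y_t^\gamma=\mathbf 1_{t\le n-m}\sqrt{\mu_t(\gamma)}\,y_{\gamma_t}.$$

By (13) with $k=0$, we have $\sum_\gamma\|x^\gamma\|^2=n$ and $\sum_\gamma\|y^\gamma\|^2=n-m$.

Let $J^\gamma$ be the product in (3) for the graph $P_n$, with slopes $\Lambda_{i,\gamma_t}$ at node $t$. By (12), its $(t,t+k)$ block is $\Psi(\gamma_t,\dots,\gamma_{t+k})$ for $0\le k\le m$, and its other blocks vanish. By (12) and (13), each $t\le n-m$ contributes exactly $\langle y,Jx\rangle$ to $\sum_\gamma\langle y^\gamma,J^\gamma x^\gamma\rangle$. The Cauchy–Schwarz inequality now gives

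$$(n-m)\langle y,Jx\rangle=\sum_\gamma\langle y^\gamma,J^\gamma x^\gamma\rangle\le\Theta(P_n)\sqrt{n(n-m)}.$$

Maximizing over $x$, $y$ and the slopes proves the inequality.

Since $\|\lambda P_n\|=\lambda$, the supremum in the statement lies between $\Theta(\lambda P_n)$ and $\sqrt{n/(n-m)}\,\Theta(\lambda P_n)$. This proves that the limit exists and equals the supremum.

If $w\ge0$, then $\Theta(M)=L(M,w)$ by entrywise domination. This is at most $\varphi(\lambda)$ by Theorem 3.1, with equality for $M=[\lambda]$. Hence $\Phi(\lambda)=\varphi(\lambda)$.

(ii) Only the term $k=m$ remains in (12), and $\|\Psi(v_0,\dots,v_m)\|\le\Theta([1])$. The $(v,u)$ block of $J$ therefore has norm at most $(M^m)_{vu}\,\Theta([1])$, which gives $\|J\|\le\|M^m\|\,\Theta([1])$.

Conversely, use at every node the slopes attaining $\Theta([1])$. Then $J$ is the Kronecker product of $M^m$ and a matrix of norm $\Theta([1])$, so equality holds. $\square$
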